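\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PS}{\theta^{PS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Coverage at the Stable Point Suffices for\\ Performative Prediction with Selective Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed model can both shift a population and decide whose labels are revealed. Valdrighi, Valera and Raimundo showed that, in this setting, retraining on a worst-case objective asymptotically stays within $K_{\max}/(1-\eta)$ of the performatively stable point. Here $\eta$ is the contraction factor of retraining, and $K_{\max}$ is the label uncertainty left by the \emph{least informative model in the class}. In this work, we show that only the uncertainty $K^\star\le K_{\max}$ \emph{at the stable point} matters. Under the same assumptions, we give a procedure whose iterates converge to a limit within $K^\star/(2(1-\eta))$ of the stable point, and we prove that this constant is optimal. In particular, recovery is exact when $K^\star=0$, a case in which worst-case retraining can cycle or stall at the far end of the parameter space. We then determine when a local guarantee can be reached at a dimension-free linear rate. For arbitrary scores and a fixed feature distribution, the threshold is $\eta=1/\sqrt2$. We find the exact error below the threshold, also when features respond to the model. For linear scores with model-independent label limits, we obtain a dimension-free linear rate for every $\eta<1$.
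\end{abstract}

\section{Introduction}

A lender's scoring model affects its future training data twice: applicants adapt to the model, and repayment is recorded only for those it approves. The first effect is the subject of \emph{performative prediction} \cite{perdomo}, where a model $\phi$ induces a distribution $D(\phi)$ and a model $\theta$ is assessed by the decoupled risk
\begin{align}
J(\phi,\theta)=\E_{D(\phi)}[\ell(X,Y,\theta)].
\end{align}
If all labels are visible and performative effects are moderate, repeated risk minimization (RRM) contracts with a factor $\eta<1$ towards a stable point $\PS$. The second effect, known as \emph{selective labels}, makes the RRM update impossible to compute.

Valdrighi et al.\ \cite{source} combined the two effects and proposed Robust RRM, which assigns a worst-case loss to rejected individuals. They bound the error of one update at $\phi$ by a quantity $K(\phi)$ that measures the missing label information. Their main theorem then places the iterates asymptotically within $K_{\max}/(1-\eta)$ of $\PS$, where $K_{\max}=\sup_\phi K(\phi)$. It leaves convergence open, and the supremum is costly. If the class contains one model that rejects everyone, $K_{\max}$ reflects a population with no labels, however many applicants the stable model accepts. We ask whether the supremum can be replaced by the value of $K$ at the unknown stable point.

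Our contributions are:
\begin{itemize}
\item \textit{Failure of Robust RRM}: Even if all models near $\PS$ reveal every label, Robust RRM can oscillate forever or remain at distance $\mathrm{diam}(\Theta)$ from $\PS$. A local guarantee therefore needs a different procedure (Prop.~\ref{prop:fail}).
\item \textit{An Optimal Local Guarantee}: We introduce Probing RRM, which only deploys models from the given class with their deterministic thresholds. Under the assumptions of \cite{source}, its iterates converge to within $K^\star/(2(1-\eta))$ of $\PS$, where $K^\star$ is the upper limit of $K$ at $\PS$. No procedure has a smaller constant (Theo.~\ref{theo:main} and Prop.~\ref{prop:optimal}).
\item \textit{A Sharp Threshold for Fast Convergence}: Suppose the uncertainty of an undeployed model can be forecast with drift $\lambda$, and the forecast equals $Q^\star$ at $\PS$. The best error guarantee with a dimension-free number of deployments is $Q^\star/(1-\sqrt2\eta-2\lambda)$. If the denominator is not positive, no multiple of $Q^\star$ can be guaranteed (Theos.~\ref{theo:fast} and~\ref{theo:lower}).
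\item \textit{Linear Scores}: With linear scores and model-independent limits, averaging a few well-covered models gives a dimension-free linear rate for all $\eta<1$ (Theo.~\ref{theo:linear}).
\end{itemize}

\subsection{Related Work}

The survey \cite{survey} gives a broad account of performative prediction.

\paragraph{Performative Prediction}
After Perdomo et al.\ \cite{perdomo}, stochastic methods were shown to reach stability under the same contraction condition \cite{mendler,dx}. The monotonicity inequality behind one of our tests comes from those analyses. Jagadeesan et al.\ \cite{jagadeesan} use sensitivity to eliminate models when seeking optimality. Farina and Perdomo obtain stable mixtures without sensitivity assumptions \cite{fp1} and reduce the number of deployments with cutting planes \cite{fp2}. These works assume that labels are fully observed.

\paragraph{Selective Labels}
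Under selective labels \cite{lakkaraju}, deterministic policies can perpetuate their own mistakes, and randomization \cite{kilbertus} and optimism \cite{pacchiano} are known remedies. The first example of Prop.~\ref{prop:fail} is such a trap. Another line of work bounds the missing labels and optimizes a worst case \cite{benmichael,chen}. Kaur et al.\ \cite{kaur} study retraining on data selected by a strategic provider and note that it may cycle. The closest work is \cite{source}, whose model and assumptions we adopt. We know of no earlier guarantee in that model that depends only on coverage at the stable point, and of no earlier lower bound for general procedures.

\paragraph{Localization Methods}
Shrinking a set that contains the fixed point of a contraction is an established technique with exact evaluations \cite{stw,cly}. Lemma~\ref{lem:shrink} is in the spirit of \cite{stw} and of geometric descent \cite{bls}. We also borrow the use of the center of a consistent set as an estimate \cite{tww}, farthest-point traversal \cite{gonzalez}, Maurey's sampling argument \cite{pisier}, and lower bounds that hide a direction in high dimension \cite{ny}. The new difficulty here is that the accuracy of an evaluation depends on the deployed model, and may be arbitrarily poor away from $\PS$.

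\section{Preliminaries}

Individuals have features $x\in\mathcal X$ in a Euclidean space and a label $y\in\{0,1\}$. Models belong to a compact convex set $\Theta\subset\mathbb R^d$ with more than one point. Norms are Euclidean, and $\nabla$ is the gradient in the evaluated model, which is the last argument. The \emph{center} and \emph{radius} of a bounded set are those of the smallest closed ball containing it, and $\rho_0$ is the radius of $\Theta$. Throughout, risks are finite and continuously differentiable in the evaluated model, and gradients commute with expectations.

\paragraph{Performative Prediction}
The RRM update is $G(\phi):=\argmin_{\theta\in\Theta}J(\phi,\theta)$. We write $\alpha_\phi(x)$ for the probability of $Y=1$ given $X=x$ under $D(\phi)$, and $\Delta_\ell(x,\theta):=\ell(x,1,\theta)-\ell(x,0,\theta)$. The following conditions are those of the main theorem of \cite{source}.

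\begin{assumption}\label{as:main}
\leavevmode
\begin{itemize}
\item $\ell(x,y,\theta)$ is $\gamma$-strongly convex in $\theta$, and $\nabla\ell(x,y,\theta)$ is $\beta$-Lipschitz in $(x,y)$.
\item $\mathcal W_1(D(\theta),D(\phi))\le\epsilon\|\theta-\phi\|$ for all $\theta,\phi$, and $\eta:=\epsilon\beta/\gamma<1$.
\item Limits with $0\le l(x,\phi)\le\alpha_\phi(x)\le u(x,\phi)\le1$ are available.
\end{itemize}
\end{assumption}

The first two items make $G$ an $\eta$-contraction \cite[Theo.~3.5]{perdomo}, whose fixed point is $\PS$. The third always holds for the \emph{trivial limits} $l=0$, $u=1$.

\paragraph{Selective Labels}
A model $\phi$ accepts $x$ if $O_\phi(x):=\mathbf 1\{f_\phi(x)\ge\tau\}$ equals one, for a known score $f$ and threshold $\tau$. As in \cite{source}, we work at the population level: the \emph{feedback} from deploying $\phi$ is the law of $(X,O_\phi(X)Y)$ under $D(\phi)$.

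\begin{definition}[Label Uncertainty]
Let $w_\phi(x):=\frac12(1-O_\phi(x))(u(x,\phi)-l(x,\phi))$ and
\begin{align}
K(\phi):=\frac2\gamma\sup_{\theta\in\Theta}\E_{D(\phi)}\big[w_\phi(X)\|\nabla\Delta_\ell(X,\theta)\|\big].
\end{align}
The global uncertainty is $K_{\max}:=\sup_{\phi\in\Theta}K(\phi)$. The local uncertainty is
\begin{align}
K^\star:=\lim_{s\downarrow0}\ \sup\{K(\phi):\phi\in\Theta,\ \|\phi-\PS\|\le s\}.
\end{align}
\end{definition}

We always have $K^\star\le K_{\max}\le\beta/\gamma$, and $K^\star=K(\PS)$ if $K$ is continuous at $\PS$.

\paragraph{Robust RRM}
The update $\overline G(\phi)$ of \cite{source} minimizes the expected loss under $D(\phi)$, after replacing the loss of each rejected individual by
$\ell(x,0,\theta)+\log\big(e^{l(x,\phi)\Delta_\ell(x,\theta)}+e^{u(x,\phi)\Delta_\ell(x,\theta)}\big)$.

\begin{theorem}[Theos.~4.6 and 4.7 from \cite{source}]\label{theo:source}
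Under AS.~\ref{as:main}, $\kappa:=\sup_\phi\|\overline G(\phi)-G(\phi)\|\le K_{\max}$, and the iterates $\theta_{t+1}=\overline G(\theta_t)$ satisfy
\begin{align}
\|\theta_t-\PS\|\le\eta^t\|\theta_0-\PS\|+\frac{1-\eta^t}{1-\eta}\,\kappa.
\end{align}
\end{theorem}

\section{Local Coverage in Robust Retraining}

One could hope to obtain $K^\star$ in Theo.~\ref{theo:source} by a finer analysis of the same iterates. The next result rules this out, and shows that Robust RRM need not converge.

\begin{proposition}\label{prop:fail}
For the binary cross-entropy with a linear score and trivial limits, there are instances with $\eta=0$ and $K^\star=0$ where Robust RRM, from an open set of initial models, (i) remains at distance $\mathrm{diam}(\Theta)$ from $\PS$, or (ii) enters a cycle of length two.
\end{proposition}

\begin{proof}
Take $f_\theta(x)=\theta x$ with $x\in\{-1,1\}$, and let $D$ be constant. AS.~\ref{as:main} holds on any compact interval with $\epsilon=0$. The worst-case loss of a rejected individual is $\log(2+e^\theta+e^{-\theta})$.

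(i) Let $\Theta=[0,B]$, $\tau=B/2$ and $X=Y=1$. The risk $\log(1+e^{-\theta})$ is decreasing, so $\PS=B$. Models near $B$ accept everyone, so $K^\star=0$. A model $\phi<B/2$ accepts nobody, and hence $\overline G(\phi)=0$. The iterates then stay at $0$.

(ii) Let $\Theta=[-1,1]$, $\tau=-1/2$, $Y=0$, and let $X$ be uniform. By symmetry $\PS=0$. Models with $|\phi|\le1/2$ accept everyone, so $K^\star=0$. For $\phi>1/2$, the robust objective is $\frac12\log(1+e^\theta)+\frac12\log(2+e^\theta+e^{-\theta})$. Its derivative is $\frac12(3\sigma(\theta)-1)$, with $\sigma$ the logistic function, so $\overline G(\phi)=-\log2<-1/2$. Symmetrically, $\overline G(\phi)=\log2$ for $\phi<-1/2$.
\end{proof}

In (i) no label is ever observed, so learning the limits from accepted data, as in \cite[Sec.~4.1]{source}, does not help. In both examples the necessary information is available, but the procedure never deploys a model that reveals it.

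\section{A Probing Approach}

We keep the set of models that could still be stable, and learn by deploying members of that set. Proofs are given in Appendix~\ref{app:proofs}. We first define what a single deployment rules out.

\begin{definition}[Midpoint Update]
Let $\widehat J(\phi,\theta)$ be the expected loss of $\theta$ under $D(\phi)$ when each rejected individual is given the positive-label probability $\frac12(l(x,\phi)+u(x,\phi))$. Define $\widehat G(\phi):=\argmin_{\theta\in\Theta}\widehat J(\phi,\theta)$ and
\begin{align}
r(\phi):=\frac1\gamma\sup_{\theta\in\Theta,\ \|v\|\le1}\E_{D(\phi)}\big[w_\phi(X)\,|\ip{v}{\nabla\Delta_\ell(X,\theta)}|\big]\le\frac{K(\phi)}2.
\end{align}
\end{definition}

\begin{definition}[Consistency]
A model $z\in\Theta$ is consistent with the deployment of $\phi$ if
\begin{align}
\|z-\widehat G(\phi)\|&\le\eta\|z-\phi\|+r(\phi),\label{eq:T1}\\
\gamma(1-\eta)\|\phi-z\|^2&\le\ip{\nabla\widehat J(\phi,\phi)}{\phi-z}+\E_{D(\phi)}\big[w_\phi(X)\,|\ip{\nabla\Delta_\ell(X,\phi)}{\phi-z}|\big].\label{eq:T2}
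\end{align}
\end{definition}

Given $\gamma$ and $\eta$, both tests can be evaluated for all $z$ from the feedback at $\phi$.

\begin{claim}\label{claim:valid}
Under AS.~\ref{as:main}, $\PS$ is consistent with every deployment.
\end{claim}

\begin{definition}[Probing RRM]\label{def:probing}
Let $C_0:=\Theta$. In round $t=0,1,\dots$:
\begin{enumerate}
\item Let $\theta_t$ and $\rho_t$ be the center and radius of $C_t$. Deploy the iterate $\theta_t$.
\item Deploy a \emph{probe} $\phi_t\in C_t$ that maximizes $\min_{s<t}\|\phi_t-\phi_s\|$, with $\phi_0$ arbitrary.
\item Let $C_{t+1}$ be the set of models in $C_t$ consistent with this round's deployments.
\end{enumerate}
\end{definition}

The next result shows that a single deployment near $\PS$ localizes all remaining candidates, whatever happens at other models. It uses
$\mathrm{gap}(\phi):=\max_{z\in\Theta}\ip{\nabla J(\phi,\phi)}{\phi-z}\ge0$.

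\begin{theorem}[One-step localization]\label{theo:one}
Under AS.~\ref{as:main}, the set of $z\in\Theta$ that satisfy Eq.~\ref{eq:T2} at $\phi$ has radius at most
\begin{align}
\frac{K(\phi)}{2(1-\eta)}+\sqrt{\frac{\mathrm{gap}(\phi)}{\gamma(1-\eta)}}.
\end{align}
Moreover, $\mathrm{gap}(\phi)\to0$ as $\phi\to\PS$.
\end{theorem}

Since $\PS$ is never eliminated, the probes must come arbitrarily close to it. This gives our main result.

\begin{theorem}[Convergence of Probing RRM]\label{theo:main}
Under AS.~\ref{as:main}, for every $t$,
\begin{align}\label{eq:global}
\|\theta_t-\PS\|\le\rho_t\le\eta^t\rho_0+\frac{1-\eta^t}{1-\eta}\cdot\frac{K_{\max}}2,
\end{align}
and $\|\phi_t-\PS\|\le2\rho_t$. The iterates $\theta_t$ converge to a model $\theta_\infty$, and
\begin{align}\label{eq:local}
\|\theta_\infty-\PS\|\le\lim_{t\to\infty}\rho_t\le\frac{K^\star}{2(1-\eta)}.
\end{align}
In particular, if $K^\star=0$, the whole sequence of deployed models converges to $\PS$.
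\end{theorem}

Compared with Theo.~\ref{theo:source}, the iterates converge, $K_{\max}$ becomes $K^\star/2$, and the observable radius $\rho_t$ certifies the error. Even the probes are asymptotically within $K^\star/(1-\eta)$. In both examples of Prop.~\ref{prop:fail}, the stable point is recovered exactly.

The limits at $\phi$ are needed only after $\phi$ is deployed, so they can be learned. Suppose each $\alpha_\phi$ is $L_x$-Lipschitz, and let $\mathcal X_\phi^{\mathrm{obs}}$ be the support of the accepted features under $D(\phi)$. The extrapolation in \cite[Sec.~4.1]{source}, applied to that deployment alone, gives $w_\phi(x)\le L_x\,\mathrm{dist}(x,\mathcal X_\phi^{\mathrm{obs}})$. The bound in Eq.~\ref{eq:local} is then controlled by how far rejected individuals lie from accepted ones under models near $\PS$.

The constant in Eqs.~\ref{eq:global} and~\ref{eq:local} cannot be lowered.

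\begin{proposition}[Optimality]\label{prop:optimal}
For every $\eta\in[0,1)$, there are two instances of AS.~\ref{as:main} with the same loss, linear score and trivial limits, and the same value $K^\star=K_{\max}>0$, such that the following holds. With any number of deployments, every randomized procedure has expected error at least $K^\star/(2(1-\eta))$ on one of them.
\end{proposition}

\subsection{Improving the Convergence Rate}

Eq.~\ref{eq:local} is asymptotic. To find an informative model sooner, we use the fact that features are observed for everyone. We can therefore compute whom an undeployed model would reject in the current population. From here on, $l$ and $u$ are known in advance.

\begin{definition}[Forecast]
A function $Q:\Theta\times\Theta\to[0,\infty)$ is a forecast with drift $\lambda$ if $Q(\phi,\cdot)$ can be computed from the feedback at $\phi$ and, for all $\phi,\theta$,
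\begin{align}
Q(\theta,\theta)\ge r(\theta),\qquad|Q(\phi,\theta)-Q(\theta,\theta)|\le\lambda\|\phi-\theta\|.
\end{align}
We write $Q^\star:=Q(\PS,\PS)$.
\end{definition}

The map $\theta\mapsto Q(\theta,\theta)$ may be discontinuous, as is natural with thresholds. The basic example is the \emph{plug-in forecast}
\begin{align}\label{eq:plug}
Q(\phi,\theta)=\frac1\gamma\sup_{\theta'\in\Theta,\ \|v\|\le1}\E_{D(\phi)}\big[w_\theta(X)\,|\ip v{\nabla\Delta_\ell(X,\theta')}|\big].
\end{align}
It has $Q^\star=r(\PS)\le K(\PS)/2$. Its drift is zero when models influence labels but not features, as in outcome performativity \cite{kim}.

A forecast with arbitrarily small drift always exists, at the price of a larger $Q^\star$. Let $R:=\sup_{x,\theta}\|\nabla\Delta_\ell(x,\theta)\|\le\beta$. For $L\ge0$, the \emph{envelope forecast} is
\begin{align}\label{eq:env}
Q(\phi,\theta)=\frac R\gamma\,\E_{D(\phi)}[w^L_\theta(X)],\qquad w^L_\theta(x):=\sup_{x'\in\mathcal X}\{w_\theta(x')-L\|x-x'\|\}.
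\end{align}
Since $w_\theta^L\ge w_\theta$ and $w_\theta^L$ is $L$-Lipschitz, this is a forecast with drift $\epsilon RL/\gamma\le\eta L$. It only counts individuals within distance $1/(2L)$ of the rejected region.

\begin{definition}[Guided Probing RRM]
In each round of Def.~\ref{def:probing}, deploy one more probe $\psi_t\in\argmin_{z\in C_t}Q(\theta_t,z)$ before step 3.\footnote{The minimum exists if $Q(\theta_t,\cdot)$ is lower semicontinuous. Otherwise, use a probe whose value is within $\zeta>0$ of the infimum. The same proof then gives Theo.~\ref{theo:fast} with $Q^\star+\zeta$ in place of $Q^\star$.}
\end{definition}

\begin{theorem}[Dimension-free rate]\label{theo:fast}
Under AS.~\ref{as:main}, Guided Probing RRM satisfies Theo.~\ref{theo:main}. If in addition $\delta:=1-\sqrt2\eta-2\lambda>0$, then for all $t$ and all $\nu\in(0,1]$,
\begin{align}
\|\theta_t-\PS\|\le\rho_t\le\Big(1-\frac{\nu\delta^2}6\Big)^t\rho_0+(1+\nu)\frac{Q^\star}\delta.
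\end{align}
\end{theorem}

Neither $d$ nor $K_{\max}$ appears in this bound, and the procedure does not use $\lambda$, $\nu$ or $Q^\star$. When $Q^\star=0$, it converges linearly to $\PS$ itself. The coefficients $\sqrt2$ and $2$ in $\delta$ are both necessary, as we show next.

\begin{theorem}[Matching lower bound]\label{theo:lower}
Fix $\eta\in(0,1)$, $\lambda\ge0$ and $q\ge0$ with $q>1-\sqrt2\eta-2\lambda$. For all sufficiently small $\xi>0$ and all $d$, let $\Theta$ be the unit ball of $\mathbb R^d$ and $N:=\lfloor e^{\xi^2d/4}\rfloor$. There are a loss, a score and $N$ distribution maps such that:
\begin{enumerate}
\item Each map satisfies AS.~\ref{as:main} with this $\eta$ and trivial limits. Its plug-in forecast has drift $\lambda$ and $Q^\star=q$. If $q=0$, then also $K^\star=0$.
\item For any randomized procedure that makes $T$ deployments and returns $\widehat\theta$, one of the maps has
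\begin{align}
P\big(\|\widehat\theta-\PS\|<1-\xi\big)\le\frac{2(T+1)}{\xi N}.
\end{align}
\end{enumerate}
\end{theorem}

If $\delta>0$, taking $q$ close to $\delta$ and $\xi$ small shows that, for any $c<1$, guaranteeing error $c\,Q^\star/\delta$ takes $e^{\Omega(d)}$ deployments. If $\delta\le0$, taking $q>0$ small shows the same for every fixed multiple of $Q^\star$. With $\lambda=0$, the maps have a fixed feature distribution and the threshold is $\eta=1/\sqrt2$. Above it we may take $K^\star=0$. Probing RRM then recovers $\PS$ exactly, yet every procedure needs exponentially many deployments to improve noticeably on the center of $\Theta$. Thus Eq.~\ref{eq:local} admits no dimension-free rate under AS.~\ref{as:main} alone.

\subsection{Linear Scores}

In the hard instances, averages of informative models reveal nothing. Linear scores behave better, because an individual accepted by several models is also accepted by their average. This allows a probe close to the center of the candidates.

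\begin{definition}[Averaged Probing RRM]\label{def:avg}
Let $k:=\lfloor2/(1-\eta)\rfloor+1$, $\varrho_t:=(1-\frac{1-\eta}{16})^t\rho_0$ and $S_0:=\Theta$. In round $t=0,1,\dots$:
\begin{enumerate}
\item Deploy the center $\theta_t$ of $S_t$, and set $S_t':=\{z\in S_t:Q(\theta_t,z)\le(1-\eta)^2\varrho_t/15\}$.
\item Deploy an average $\phi_t$ of $k$ points of $S_t'$, repetitions allowed, that lies within $\varrho_t\sqrt{(1-\eta)/2}$ of the center of $S_t'$.
\item Let $S_{t+1}$ be the set of $z\in S_t'$ that satisfy Eq.~\ref{eq:T1} at $\phi_t$.
\end{enumerate}
If $S_t'$ or $S_{t+1}$ is empty, stop updating and deploy $\theta_t$ in all later rounds.
\end{definition}

\begin{theorem}[All contraction factors]\label{theo:linear}
Suppose AS.~\ref{as:main} holds, $f_\theta(x)$ is linear in $\theta$, and $l,u$ do not depend on the model. Use either forecast in Eqs.~\ref{eq:plug}--\ref{eq:env}, with drift $\lambda\le(1-\eta)^2/30$. Then Def.~\ref{def:avg} is well defined, the whole sequence of deployed models converges, and every model $\phi$ deployed in round $t$ satisfies
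\begin{align}
\|\phi-\PS\|\le\max\Big\{2\Big(1-\frac{1-\eta}{16}\Big)^t\rho_0,\ \frac{60\,Q^\star}{(1-\eta)^2}\Big\}.
\end{align}
\end{theorem}

The drift condition can always be met by the choice of $L$ in Eq.~\ref{eq:env}. The hypotheses cover regularized logistic regression with trivial limits, or with limits extrapolated from historical data when $\alpha_\theta$ does not depend on $\theta$.

\section{Discussion}

\paragraph{Comparison with the Realized Gap}
On a particular instance, the unobservable gap $\kappa$ in Theo.~\ref{theo:source} may happen to be far below $K_{\max}$. This advantage can be kept. Run Robust RRM alongside Probing RRM, and project its iterate onto $\{z\in\Theta:\|z-\theta_t\|\le\rho_t\}$. This convex set contains $\PS$. The projection is therefore at least as close to $\PS$ as the robust iterate, and also within $2\rho_t$ of $\PS$.

\paragraph{Unknown Sensitivity}
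Unlike Robust RRM, our procedures use a known upper bound $\eta<1$ on the contraction factor. An asymptotic local guarantee holds without it. Deploy a dense sequence in $\Theta$. At each time, find the largest $\mu\in[0,\gamma]$ for which Eq.~\ref{eq:T2}, with $\mu$ in place of $\gamma(1-\eta)$, has a solution in $\Theta$ common to all past deployments, and return that solution. The maximum exists by compactness, and $\mu\ge\gamma(1-\eta)$ by Claim~\ref{claim:valid}. Hence both the output and $\PS$ satisfy Eq.~\ref{eq:T2} at all past deployments. By Theo.~\ref{theo:one}, the upper limit of the error is at most $K^\star/(1-\eta)$.

\paragraph{Limitations}
Our results are theoretical and, like those of \cite{source}, concern population-level feedback. We count deployments and not computation, and the candidate sets can be nonconvex. Probing RRM makes two deployments per round, or three when guided, and its probes need not converge if $K^\star>0$. The instances in Theo.~\ref{theo:lower} have a nonlinear score, a large $\beta$ and a small $\epsilon$, so they do not exclude rates polynomial in $\beta/\gamma$. We do not know whether the factor $(1-\eta)^{-2}$ in Theo.~\ref{theo:linear} is necessary.

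\section{Conclusion}

We showed that the cost of selective labels is determined by the labels missing at the stable point. Probing the models that remain plausible yields convergent iterates with the optimal error $K^\star/(2(1-\eta))$, where the earlier guarantee was $K_{\max}/(1-\eta)$ without convergence. For arbitrary scores, a local guarantee is reachable at a dimension-free rate exactly when $\sqrt2\eta+2\lambda<1$. For linear scores with model-independent limits, averaging extends such a rate to every $\eta<1$.

\appendix

\section{Proofs}\label{app:proofs}

We use two standard facts. First, Kantorovich--Rubinstein duality and AS.~\ref{as:main} give
\begin{align}\label{eq:KR}
\|\nabla J(\phi,\theta)-\nabla J(\phi',\theta)\|\le\epsilon\beta\|\phi-\phi'\|.
\end{align}
Second, let $S\subset\mathbb R^d$ be nonempty and bounded, with center $m$ and radius $\rho$. Then $m$ lies in the convex hull of the points of the closure $\overline S$ at distance $\rho$ from $m$. (Otherwise, a small move of $m$ along a separating direction would reduce the radius.) Thus there is a random point $Z\in\overline S$ with
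\begin{align}\label{eq:ball}
\E Z=m,\qquad\E\|Z-m'\|^2=\rho^2+\|m-m'\|^2\quad\text{for all }m'.
\end{align}
In particular, the center of a nonempty subset of $\Theta$ belongs to $\Theta$.

\subsection{Proof of Claim~\ref{claim:valid}}

\begin{proof}
Define the imputation error
\[
e_\phi(x):=(1-O_\phi(x))\Big(\frac{l(x,\phi)+u(x,\phi)}2-\alpha_\phi(x)\Big),
\]
which satisfies $|e_\phi|\le w_\phi$. Conditioning on $X$ gives
\begin{align}\label{eq:bias}
\nabla\widehat J(\phi,\theta)-\nabla J(\phi,\theta)=\E_{D(\phi)}[e_\phi(X)\nabla\Delta_\ell(X,\theta)].
\end{align}
Let $g=G(\phi)$ and $\hat g=\widehat G(\phi)$. Strong convexity and the two first-order optimality conditions yield
\begin{align*}
\gamma\|\hat g-g\|^2&\le\ip{\nabla J(\phi,\hat g)-\nabla J(\phi,g)}{\hat g-g}\\
&\le\ip{\nabla J(\phi,\hat g)-\nabla\widehat J(\phi,\hat g)}{\hat g-g}\le\gamma\,r(\phi)\|\hat g-g\|.
\end{align*}
So $\|\hat g-g\|\le r(\phi)$. As $\|\PS-g\|\le\eta\|\PS-\phi\|$, Eq.~\ref{eq:T1} holds for $z=\PS$.

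For the second test, keep $z=\PS$. Apply strong convexity, then Eq.~\ref{eq:KR}:
\begin{align*}
\ip{\nabla J(\phi,\phi)}{\phi-z}&\ge\gamma\|\phi-z\|^2+\ip{\nabla J(\phi,z)}{\phi-z}\\
&\ge\gamma(1-\eta)\|\phi-z\|^2+\ip{\nabla J(z,z)}{\phi-z}.
\end{align*}
The last inner product is nonnegative because $z$ minimizes $J(z,\cdot)$. Eq.~\ref{eq:T2} now follows from Eq.~\ref{eq:bias} and $|e_\phi|\le w_\phi$.
\end{proof}

\subsection{Proof of Theo.~\ref{theo:one}}

\begin{proof}
Expectations are under $D(\phi)$. Write $\mu=\gamma(1-\eta)$, $A=\nabla\Delta_\ell(X,\phi)$, $w=w_\phi(X)$, $e=e_\phi(X)$ and $b=\E[eA]$. Let $z\in\Theta$ satisfy Eq.~\ref{eq:T2}, and put $v=\phi-z$. Let $s\in\{-1,1\}$ be the sign of $\ip Av$, with $s=1$ at zero, and put $p=\E[swA]$. By Eq.~\ref{eq:bias},
\[
\mu\|v\|^2\le\mathrm{gap}(\phi)+\ip{b+p}v.
\]
Multiplying by $\mu$ and completing the square gives
\[
\Big\|\mu v-\frac{b+p}2\Big\|\le\frac{\|p+b\|}2+\sqrt{\mu\,\mathrm{gap}(\phi)}.
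\]
By the triangle inequality,
\[
\|\mu v-b\|\le\frac{\|p+b\|+\|p-b\|}2+\sqrt{\mu\,\mathrm{gap}(\phi)}.
\]
Since $|e|\le w$, we have $|sw+e|+|sw-e|=2w$ pointwise. The first term on the right is therefore at most $\E[w\|A\|]\le\gamma K(\phi)/2$. Dividing by $\mu$ shows that $z$ lies within the stated radius of $\phi-b/\mu$, a point that does not depend on $z$.

Finally, Eq.~\ref{eq:KR} and continuity of $\nabla J(\PS,\cdot)$ give $\nabla J(\phi,\phi)\to\nabla J(\PS,\PS)$ as $\phi\to\PS$. As $\Theta$ is bounded, $\mathrm{gap}(\phi)\to\mathrm{gap}(\PS)$, which is zero by first-order optimality.
\end{proof}

\subsection{Proof of Theo.~\ref{theo:main}}

\begin{proof}
Both tests are closed conditions on $z$. The sets $C_t$ are therefore compact and nested, and they contain $\PS$ by Claim~\ref{claim:valid}. So the procedure is well defined, $\rho_t$ is nonincreasing, $\|\theta_t-\PS\|\le\rho_t$ and $\|\phi_t-\PS\|\le2\rho_t$.

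By Eq.~\ref{eq:T1} at $\theta_t$, every $z\in C_{t+1}$ is within $\eta\rho_t+K_{\max}/2$ of $\widehat G(\theta_t)$. Hence $\rho_{t+1}\le\eta\rho_t+K_{\max}/2$, which proves Eq.~\ref{eq:global}.

For $t'\ge t$, Eq.~\ref{eq:ball} with $S=C_{t'}\subseteq C_t$ and $m'=\theta_t$ gives $\|\theta_{t'}-\theta_t\|^2\le\rho_t^2-\rho_{t'}^2$. As $\rho_t$ converges, the iterates form a Cauchy sequence.

Let $d_t=\min_{s<t}\|\phi_t-\phi_s\|$. If $d_t\ge c>0$ infinitely often, the corresponding probes are pairwise $c$-separated, contradicting compactness. So $d_t\to0$. Since $\PS\in C_t$, the choice of $\phi_t$ implies
\[
\min_{s<t}\|\PS-\phi_s\|\le d_t\to0.
\]
There are thus indices $s_n$, not necessarily distinct, with $\phi_{s_n}\to\PS$. By Theo.~\ref{theo:one},
\[
\lim_{t\to\infty}\rho_t\le\rho_{s_n+1}\le\frac{K(\phi_{s_n})}{2(1-\eta)}+\sqrt{\frac{\mathrm{gap}(\phi_{s_n})}{\gamma(1-\eta)}}.
\]
Taking the upper limit in $n$ proves Eq.~\ref{eq:local}.
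\end{proof}

\subsection{Proof of Prop.~\ref{prop:optimal}}

\begin{proof}
Let $\Theta=[1,3]$, $\mathcal X=\{-5,5\}$, $\ell(x,y,\theta)=\frac12(\theta-xy)^2$, $f_\theta(x)=\theta x$ and $\tau=0$. We can take $\gamma=1$ and $\beta=5$, and every model rejects exactly $x=-5$. Let $P(X=-5)=p:=2(1-\eta)/5$. For $j\in\{0,1\}$, define $D_j$ by
\[
\alpha_\phi(-5)=j,\qquad\alpha_\phi(5)=\frac{\eta\phi+3(1-\eta)}{5(1-p)}\in[0,1].
\]
Coupling the labels at $x=5$ shows that $\epsilon=\eta/5$ is valid. Also $K(\phi)=5p=2(1-\eta)$ for every $\phi$. Under $D_j$,
\[
G(\phi)=\E[XY]=\eta\phi+(1-\eta)(3-2j),
\]
so $\PS=3-2j$. The feedback never depends on $j$, and hence neither does the law of the output $\widehat\theta$. As $|\widehat\theta-1|+|\widehat\theta-3|\ge2$, one of the two expected errors is at least $1=K^\star/(2(1-\eta))$.
\end{proof}

\subsection{Proof of Theo.~\ref{theo:fast}}

The following lemma measures the progress made by a deployment away from the center.

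\begin{lemma}\label{lem:shrink}
Let $m,\phi,c\in\mathbb R^d$, $\rho>0$ and $s,\bar r\ge0$ satisfy $\|\phi-m\|\le s\rho$ and $a:=\eta\sqrt{1+s^2}+\bar r/\rho<1$. Put $b:=a\eta/\sqrt{1+s^2}$. Then $b\le1/(1+s^2)$ and, for every $\omega\in(0,\frac12]$, the set
\[
\{z:\|z-m\|\le\rho,\ \|z-c\|\le\eta\|z-\phi\|+\bar r\}
\]
lies in a ball of squared radius $\big(1-\omega(1-a^2)+2\omega^2b^2s^2\big)\rho^2$.
\end{lemma}

\begin{proof}
Translate and rescale so that $m=0$ and $\rho=1$. Then $b(1+s^2)+a\bar r=a^2$, which gives the bound on $b$. For $z$ in the set, the Cauchy--Schwarz inequality gives
\[
\|z-c\|^2\le\big(\eta\sqrt{1+s^2}+\bar r\big)\Big(\frac{\eta\|z-\phi\|^2}{\sqrt{1+s^2}}+\bar r\Big)=b\|z-\phi\|^2+a\bar r.
\]
Expanding both sides,
\[
-2\ip z{c-b\phi}\le-(1-b)\|z\|^2-\|c\|^2+bs^2+a\bar r.
\]
Using also $\|c-b\phi\|^2\le2\|c\|^2+2b^2s^2$, we obtain
\begin{align*}
\|z-\omega(c-b\phi)\|^2&\le(1-\omega+\omega b)\|z\|^2+\omega(bs^2+a\bar r)+(2\omega^2-\omega)\|c\|^2+2\omega^2b^2s^2\\
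&\le1-\omega+\omega a^2+2\omega^2b^2s^2,
\end{align*}
because $\|z\|\le1$ and $\omega\le\frac12$.
\end{proof}

\begin{proof}[Proof of Theo.~\ref{theo:fast}]
The extra tests keep the sets $C_t$ compact and never remove $\PS$, so the proof of Theo.~\ref{theo:main} applies unchanged.

Let $\bar\rho=Q^\star/\delta$ and $y_t=(\rho_t-(1+\nu)\bar\rho)_+$. It suffices to show that $y_{t+1}\le(1-\nu\delta^2/6)y_t$. If $y_t=0$, this follows from $\rho_{t+1}\le\rho_t$, so assume $y_t>0$. Both $\psi_t$ and $\PS$ lie in $C_t$, and hence
\[
r(\psi_t)\le Q(\theta_t,\psi_t)+\lambda\rho_t\le Q(\theta_t,\PS)+\lambda\rho_t\le Q^\star+2\lambda\rho_t.
\]
Apply Lemma~\ref{lem:shrink} with $m=\theta_t$, $\rho=\rho_t$, $\phi=\psi_t$, $c=\widehat G(\psi_t)$, $s=1$ and $\bar r=Q^\star+2\lambda\rho_t$. Then $1-a=\delta(1-\bar\rho/\rho_t)>0$ and $b\le\frac12$. The choice $\omega=(1-a^2)/2$ gives $\rho_{t+1}^2\le(1-\frac38(1-a^2)^2)\rho_t^2$. Therefore,
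\[
\rho_{t+1}\le\Big(1-\frac{(1-a)^2}6\Big)\rho_t=\rho_t-\frac{\delta^2}6\cdot\frac{(\rho_t-\bar\rho)^2}{\rho_t}\le\rho_t-\frac{\nu\delta^2}6\,y_t.
\]
The last step uses the identity $(\rho_t-\bar\rho)^2-\nu y_t\rho_t=\nu^2\bar\rho^2+(1-\nu)y_t(\nu\bar\rho+y_t)$, whose right side is nonnegative. Subtracting $(1+\nu)\bar\rho$ gives the required inequality.
\end{proof}

\subsection{Proof of Theo.~\ref{theo:lower}}

\begin{proof}
Let $\xi\le1/4$ be small enough that
\begin{align}\label{eq:xi}
q+2\lambda(1-2\xi)+(1-\xi)\eta\big(\sqrt{2-2\xi}-\xi\big)\ge1.
\end{align}

\emph{Directions.} There are unit vectors $v_1,\dots,v_N$ with $\ip{v_i}{v_j}\le\xi$ for $i\ne j$. Indeed, for independent normalized sign vectors, each of the fewer than $N^2$ pairs fails with probability at most $e^{-\xi^2d/2}$ by Hoeffding's inequality. Thus $\|v_i-v_j\|\ge\sqrt{2-2\xi}$, and the sets $U_j:=\{\phi\in\Theta:\|\phi-v_j\|\le\xi\}$ are disjoint.

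Any point is within $1-\xi$ of at most $2/\xi$ of these vectors. To see this, let $n$ of them be that close, with mean $\bar v$. Their variance satisfies $1-\|\bar v\|^2\le(1-\xi)^2$, while $\|\bar v\|^2\le1/n+\xi$. Hence $1/n\ge\xi-\xi^2\ge\xi/2$.

\emph{Loss and score.} Let $V$ be uniform on the unit sphere, and define
\[
c_d:=\tfrac12\E|V_1|,\qquad H:=3N+2(q+2\lambda)/c_d.
\]
A feature vector consists of $h\in\mathbb R^d$ with $\|h\|=H$ and a tag $b\in\{0,1\}^N$. The tag is stored injectively in one extra coordinate with values in $[0,\xi\eta/(HN)]$. (If features and parameters must have equal dimension, pad $\theta$ with a zero.)

Let $\ell(x,y,\theta)=\frac12\|\theta-yh\|^2$, so that $\gamma=1$ and $\nabla\Delta_\ell=-h$. We can take $\beta=H$, since $\|yh-y'h'\|$ is at most $\|h-h'\|$ if $y=y'$, and equals $H$ otherwise. A model in $U_j$ accepts exactly the individuals with $b_j=1$, and all other models reject everyone. The score is this acceptance indicator, with $\tau=1/2$.

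\emph{Distribution maps.} Define
\begin{align*}
s_j(\phi)&:=\min\Big\{1,\frac{(1-\xi-\|\phi-v_j\|)_+}{1-2\xi}\Big\},\\
g_i(\phi)&:=(1-\xi)\eta\big(\sqrt{2-2\xi}-\xi-\|\phi-v_i\|\big)_+.
\end{align*}
Note that $s_j=1$ on $U_j$, and $g_i=0$ on $U_j$ for $j\ne i$. The distribution $D_i(\phi)$ is a mixture of three groups.
\begin{itemize}
\item Group 1 has mass $p_1=q/(Hc_d)$. Here $h=HV$, $Y=\mathbf 1\{\ip h{v_i}>0\}$, and all tag bits are zero.
\item Group 2 has mass $p_2=2\lambda(1-2\xi)/(Hc_d)$, with $(h,Y)$ as in group 1. Its bits are independent of each other and of $h$, with $P(b_i=1)=\frac12(1+s_i(\phi))$ and $P(b_j=1)=\frac12(1-s_j(\phi))$ for $j\ne i$.
\item Group 3 has mass $p_3=1-p_1-p_2\ge\frac12$. Here $h$ is uniform on $\{Hv_1,\dots,Hv_N\}$, and all bits are one. The label is zero unless $h=Hv_i$, in which case it is one with probability $Ng_i(\phi)/(p_3H)\le1$.
\end{itemize}

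\emph{Sensitivity.} Couple $D_i(\phi)$ and $D_i(\phi')$ with the same group and the same $h$, coupling each Bernoulli variable optimally. The labels differ with probability at most $(1-\xi)\eta\|\phi-\phi'\|/H$. The tags differ with probability at most $N\|\phi-\phi'\|$, at a cost of at most $\xi\eta/(HN)$. So $\epsilon=\eta/H$ is valid, and $\epsilon\beta/\gamma=\eta$.

\emph{Stable point.} By symmetry, $\E[V\mathbf 1\{\ip V{v_i}>0\}]=c_dv_i$. Hence $G(\phi)$ is the projection onto $\Theta$ of
\[
\E_{D_i(\phi)}[Yh]=\big(q+2\lambda(1-2\xi)+g_i(\phi)\big)v_i.
\]
By Eq.~\ref{eq:xi}, $G(v_i)=v_i$, so $\PS=v_i$.

\emph{Forecast.} A model $\theta\in U_j$ rejects group 1 and the part of group 2 with $b_j=0$. Eq.~\ref{eq:plug} therefore gives
\[
Q(\phi,\theta)=q+\lambda(1-2\xi)\big(1\mp s_j(\phi)\big),
\]
with the minus sign exactly when $j=i$. This is $\lambda$-Lipschitz in $\phi$, and $Q^\star=q$. For any other $\theta$, $Q(\phi,\theta)$ depends only on the law of $h$, which is fixed. If $q=0$, a deployed model in $U_i$ accepts almost everyone, so $K^\star=0$. This proves the first part.

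\emph{Feedback.} Suppose $\|\phi-v_i\|\ge1-\xi$. Then $s_i(\phi)=0$, so in group 2 we have $P(b_j=1)=\frac12(1-s_j(\phi))$ for all $j$, including $j=i$. Moreover, $O_\phi(X)Y=0$ almost surely. Indeed, either nobody is accepted, or $\phi\in U_j$ with $j\ne i$. In the latter case only group 3 is accepted, and $g_i(\phi)=0$. The feedback thus equals a reference law that depends on $\phi$ but not on $i$.

Fix the randomness of the procedure and run it on the reference feedback, extending it arbitrarily to histories where it is undefined. Its $T$ deployments and its output come closer than $1-\xi$ to at most $2(T+1)/\xi$ of the vectors $v_i$. For every other $i$, induction on the deployments shows that the run on $D_i$ is identical, so its error is at least $1-\xi$. Averaging over $i$ and over the randomness proves the second part.
\end{proof}

\subsection{Proof of Theo.~\ref{theo:linear}}

\begin{proof}
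Write $\chi=1-\eta$, so that $2/\chi<k\le3/\chi$. Let $\bar z$ be the average of $z_1,\dots,z_k$. If $\bar z$ rejects $x$, then some $z_i$ rejects $x$, by linearity. As the limits do not depend on the model, $w_{\bar z}\le\max_iw_{z_i}$, and hence $w^L_{\bar z}\le\max_iw^L_{z_i}$. These functions are nonnegative, so both forecasts satisfy
\begin{align}\label{eq:sub}
Q(\phi,\bar z)\le\sum_{i=1}^kQ(\phi,z_i).
\end{align}

We show by induction that $S_t$ has radius at most $\varrho_t$ as long as the procedure has not stopped. This holds at $t=0$. Suppose it holds at $t$, and that $S_t'$ is nonempty with center $m$. Take $Z$ from Eq.~\ref{eq:ball} for $S_t'$. The average of $k$ independent copies of $Z$ has expected squared distance at most $\varrho_t^2/k<\chi\varrho_t^2/2$ from $m$. Some realization satisfies this strict inequality, and still does after its points are moved slightly into $S_t'$. So $\phi_t$ exists.

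Since $\phi_t$ lies in the convex hull of $S_t$, we have $\|\phi_t-\theta_t\|\le\varrho_t$. By Eq.~\ref{eq:sub},
\[
r(\phi_t)\le Q(\theta_t,\phi_t)+\lambda\varrho_t\le\Big(\frac{k\chi^2}{15}+\frac{\chi^2}{30}\Big)\varrho_t\le\frac{\chi\varrho_t}4.
\]
Apply Lemma~\ref{lem:shrink} with this $m$ and with $\rho=\varrho_t$, $\phi=\phi_t$, $c=\widehat G(\phi_t)$, $s^2=\chi/2$, $\bar r=\chi\varrho_t/4$ and $\omega=\frac12$. Here
\[
a\le(1-\chi)(1+\chi/4)+\chi/4\le1-\chi/2,
\]
so $1-a^2\ge3\chi/4$. The set $S_{t+1}$ therefore lies in a ball of squared radius $(1-\frac{3\chi}8+\frac\chi4)\varrho_t^2\le\varrho_{t+1}^2$, which completes the induction.

The sets $S_t$ are nested. Every model deployed from round $t$ onward thus lies in the closed convex hull of $S_t$, and hence within $\varrho_t$ of $\theta_t$. The deployed sequence is therefore either eventually constant or Cauchy.

Finally, let $\bar\varrho=30Q^\star/\chi^2$, and let $t_*\le\infty$ be the first index with $\varrho_{t_*}<\bar\varrho$. If $t<t_*$ and $\PS\in S_t$, then
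\[
Q(\theta_t,\PS)\le Q^\star+\lambda\varrho_t\le\chi^2\varrho_t/15.
\]
So $\PS\in S_t'$, and $\PS\in S_{t+1}$ by Claim~\ref{claim:valid}. In particular, the procedure does not stop before round $t_*$. For any $t$, put $t'=\min\{t,t_*\}$. Both $\PS$ and the models deployed in round $t$ lie within $\varrho_{t'}$ of $\theta_{t'}$. Their distance is at most $2\varrho_{t'}\le2\max\{\varrho_t,\bar\varrho\}$, which is the stated bound.
\end{proof}

\end{document}
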